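# Learning the reference point in scalarized multi-objective bandits

Claude

*Autonomous unpublished manuscript*

Abstract—**A Chebyshev scalarization can select arms on a non-convex Pareto front, but its reference point is usually defined through the unknown mean rewards. We ask what it costs to learn that point. For the reference point of Drugan and Nowé, the minimax scalarized regret with $K$ arms and $n$ plays is of order $K^{1/3}n^{2/3}$, against $\tilde O(\sqrt{Kn})$ when the point is given. We then classify all regular sets of scalarizations whose parameters depend on the means. Either a pooled variant of UCB1 has regret $\tilde O(\sqrt n)$, or the minimax regret is $\Theta(n^{2/3})$. A single scalarization that is indifferent to the zero of each objective belongs to the first class if and only if it selects like a linear one. Several scalarizations can do more by sharing their samples. Under a tie-breaking condition, a Chebyshev scalarization that balances $D$ objectives needs exactly $D$ companions. The lower bound follows from the Borsuk–Ulam theorem.**

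## I. Introduction

In a multi-objective bandit, every pull returns a vector of rewards, and a scalarization is used to choose among the Pareto optimal arms. Drugan and Nowé [5] point out that linear scalarizations miss the non-convex parts of the front. They therefore also use the Chebyshev scalarization, which gives arm $i$ the score

$$\min_{1\le j\le D}\omega^j(\mu_i^j-z^j),\qquad\text{where}\quad z^j=\min_k\mu_k^j-\epsilon^j. \tag{1}$$

The reference point $z$ moves with the arms, so the designer need not know where the front lies. It is, however, a function of the unknown means. The logarithmic bound in [5, Proposition 1] treats each scalarization as a known function. So do the later bounds for the Gini index [4], for random scalarizations [12], and for general Lipschitz scalarizations [14]. To our knowledge, the regret caused by learning the scalarization's own parameters from the arms has not been determined.

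Section II defines scalarizations that depend on the instance. In Section III, we show that (1) raises the minimax regret to order $K^{1/3}n^{2/3}$. This contrasts with Pareto regret, for which additional objectives bring no extra difficulty [6].

Section IV introduces a pooled scalarized UCB1 and proves that, up to logarithms, only the rates $\sqrt n$ and $n^{2/3}$ need to be distinguished. The cause of the slower rate is familiar from partial monitoring [3]: two good actions can be compared only by playing a bad one. The classification in [3] concerns finite games and does not cover our non-linear losses. With infinitely many outcomes, every exponent in $[1/2,1]$ can occur [8].

Section V contains the main results. It asks whether a better reference point, or another kind of scalarization, avoids the cost. For one scalarization, only the linear ones do. Deriving linearity from independence of irrelevant alternatives and invariance is a classical idea in social choice [1], [13]. Here the independence is not an axiom, since low regret forces it. For several scalarizations, we show that $D+1$ are necessary and sufficient to include a Chebyshev one. Section VI concludes, and the proofs of the first two theorems are in the Appendix.

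## II. Scalarization rules and their regret

There are $K\ge3$ arms and $D\ge2$ objectives. An *instance* is a list $\mu=(\mu_1,\dots,\mu_K)$ of mean vectors in $\mathbb R^D$. We write $\|\cdot\|$ for the maximum norm, $e_j$ for the unit vectors, and $\mathbf 1$ for the all-ones vector. The instance $\mu\oplus_i t$ is obtained by adding $t\mathbf 1$ to $\mu_i$. An arm is *strictly dominated* if another arm is larger in every objective.

### A. Rules

A *rule* $f$ assigns a score $f_i(\mu)$ to each arm of each instance. The *margin* and the *gap* of arm $i$ are

$$m_i(\mu)=f_i(\mu)-\max_{k\ne i}f_k(\mu),\qquad \Delta_i(\mu)=\max\{0,-m_i(\mu)\}.$$

The gap is the scalarized regret of [5]. Arm $i$ *wins* if $m_i(\mu)\ge0$. A rule is *shift-invariant* if adding the same vector to all the arms never changes the winners. Linear rules and rule (1) are shift-invariant. A Chebyshev rule with a constant reference point is not.

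*Example 1:* The running example of [5] has the optimal arms $(0.55,0.5)$, $(0.53,0.51)$, $(0.52,0.54)$ and $(0.5,0.57)$. No linear rule selects the second arm. With $z=0$, none of the Chebyshev weights $(0.1,0.9),\dots,(0.9,0.1)$ selects it either. With (1) and $\epsilon^j=0.005$, the weights $(0.2,0.8)$ do. □

### B. Regret

Let $F=(f^1,\dots,f^S)$ be a set of rules, with margins $m_i^p$ and gaps $\Delta_i^p$. As in [5, Algorithm 3], in round $t$ an index $p_t$ is drawn uniformly and independently from $\{1,\dots,S\}$. The policy sees $p_t$, pulls an arm $I_t$, and observes an independent reward vector with mean $\mu_{I_t}$. Its regret is

$$\mathbb E\sum_{t=1}^n\Delta^{p_t}_{I_t}(\mu).$$

The policy knows $F$, $n$ and the range of the rewards, and may use all its past observations. Let $R_n(F,b)$ be the minimax regret over reward distributions on $[-b,b]^D$. We call $F$ *fast* if $R_n(F,b)=o(n^{2/3})$ for every $b$. For positively homogeneous rules $R_n(F,b)=bR_n(F,1)$, so one range decides the matter.

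### C. Regular rules

A rule is *regular* if, for some constants $L\ge\kappa>0$:

- **(R1)** permuting the arms permutes the scores;
- **(R2)** $|m_i(\mu)-m_i(\mu')|\le L\|\mu-\mu'\|$;
- **(R3)** $m_i(\mu\oplus_i t)\ge m_i(\mu)+\kappa t$ for all $t\ge0$;
- **(R4)** a strictly dominated arm never wins.

By (R2), winning is a closed condition. By (R3), raising a winner makes it the only winner. A set of rules is regular, or shift-invariant, if each member is.

Linear rules are regular. So are Chebyshev rules with positive weights whose reference point is a constant, the average of the arms, or their coordinatewise maximum. Rule (1) can violate (R3), because an arm that defines $z^j$ carries $z^j$ along as it rises. It becomes regular after the usual augmentation by $\rho\sum_j\mu_i^j$, for any $\rho>0$. The next section treats (1) directly, without augmentation.

## III. The cost of the reference point

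*Theorem 1:* Let $F$ consist of $S$ rules of the form (1), with weights in $(0,1]$. Suppose that one of the weight vectors satisfies $\max_j\omega^j\epsilon^j<\min_j\omega^j$. If $n\ge3$ and $n\ge K\ln^3n$, then the minimax regret for rewards in $[0,1]^D$ is

$$\Theta\big(K^{1/3}n^{2/3}\big),$$

with constants independent of $K$ and $n$. The lower bound holds for independent Bernoulli objectives.

The condition on the offsets holds in the experiments of [5]. For $S=1$ and fixed $K$, the smallest positive gap $\Delta_{\min}$ in the hard instances is of order $n^{-1/3}$. Hence no policy has a guarantee of the form $O(\ln n/\Delta_{\min})$ unless it is given information about $z$.

The text of [5] can also be read as taking the minimum in (1) over the Pareto optimal arms only. That reading is more expensive.

*Example 2:* Take $S=1$, $\omega=(\frac12,\frac12)$, $\epsilon^1=\epsilon^2$, and Bernoulli arms with means

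$$(0.1,\,0.9\mp h),\quad(0.4,0.9),\quad(0.6,0.6),\quad(0.9,0.4).$$

With the minus sign, the first arm is dominated and the third has margin $0.1$. With the plus sign, the first arm is optimal and the third has margin $-0.05$. For small $h$, Lemma 1 of the Appendix shows that every policy has regret at least $n/80$ on one of the two bandits. □

## IV. The pooled scalarized UCB1 algorithm

An arm is *idle* if it wins under no rule of $F$. We say that $F$ *ignores idle arms* if the following holds: whenever two instances differ only in one arm, and that arm is idle in both, each rule has the same winners in the two instances. The scores may still depend on idle arms.

Algorithm 1 keeps one sample mean $\bar{\mathbf x}_k$ and one counter $n_k$ per arm, shared by all the rules. It applies each rule to the instance of optimistic vectors, from which the reference points are also computed. We put $\lambda=L/\kappa$ and $\ell=\ln(2KDn^2)$.

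**Algorithm 1: Pooled scalarized UCB1**

> Pull every arm once. In each later round $t$:
> 1. Set $r_k=b\sqrt{2\ell/n_k}$ for all $k$.
> 2. Draw independent $\beta_k$ uniformly from $[\lambda r_k,2\lambda r_k]$, and set $U_k=\bar{\mathbf x}_k+\beta_k\mathbf 1$.
> 3. Pull a winner of $f^{p_t}$ in the instance $U=(U_1,\dots,U_K)$.
> 4. Update the mean and the counter of that arm.

The randomization in step 2 only removes ties.

*Theorem 2:* Let $F$ be regular.

(a) If $F$ ignores idle arms, then the regret of Algorithm 1 is at most

$$(K+1)Lb+\min\Big\{6\lambda LbS\sqrt{2Kn\ell},\ \ \frac{36(\lambda Lb)^2SK\ell}{\Delta_{\min}}\Big\},$$

where $\Delta_{\min}$ is the smallest positive gap $\Delta_i^p(\mu)$.

(b) Otherwise, $R_n(F,b)=\Theta(n^{2/3})$ as $n\to\infty$, for every sufficiently large $b$.

Thus a regular set is fast exactly when it ignores idle arms. If any policy improves on the order $n^{2/3}$, then Algorithm 1 has regret $\tilde O(\sqrt n)$ in the worst case and logarithmic regret on each instance.

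## V. How many scalarizations are needed

We first extend the rules to shorter lists. Let $F$ be regular and fast, and let $X$ be a non-empty list of at most $K$ vectors. *Pad* $X$ to length $K$ with vectors that are strictly dominated by members of $X$. The padding is idle by (R4). Changing it one arm at a time shows that the winners do not depend on it, and we call them the *winners of $X$*. Replacing idle arms by padding, again one at a time, gives:

**(P)** If all the arms of $\mu$ outside a sublist $X$ are idle, then $\mu$ and $X$ have the same winners under each rule.

One padding serves all lists near $X$. So, for lists too, winning is closed and raising a winner makes it the only winner. Shift-invariance also carries over.

### A. One scalarization

*Theorem 3:* A single regular rule is fast if and only if there is a continuous $u:\mathbb R^D\to\mathbb R$ such that, in every instance, the winners are the arms maximizing $u(\mu_i)$. If the rule is fast and shift-invariant, one can take $u(x)=\sum_j\omega^jx^j$ with $\omega^j\ge0$ and $\sum_j\omega^j=1$.

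*Proof:* A rule that maximizes a fixed $u$ ignores idle arms, so it is fast. Conversely, let the rule be fast. Write $x\trianglerighteq y$ if $x$ wins in the list $(x,y)$, $x\triangleright y$ if it is the only winner, and $x\sim y$ if both win. The relation $\trianglerighteq$ is complete and closed, and $\triangleright$ is open.

*Step 1: arm $i$ wins in $\mu$ if and only if $\mu_i\trianglerighteq\mu_k$ for all $k\neq i$.* If $i$ wins, it is the only winner of $\mu\oplus_it$ for $t>0$. By (P), $\mu_i+t\mathbf 1\triangleright\mu_k$, and we let $t\to0$.

For the converse, suppose $\mu_i\trianglerighteq\mu_k$ for all $k\neq i$. Then $\mu_i+t\mathbf 1\triangleright\mu_k$, so by the first implication no $k\ne i$ wins in $\mu\oplus_it$. Hence $i$ wins there, and again we let $t\to0$.

*Step 2: $\trianglerighteq$ is transitive.* Otherwise $x\trianglerighteq y\trianglerighteq w\triangleright x$ for some $x,y,w$. Raising $x$ slightly along $\mathbf 1$ gives $w\triangleright x'\triangleright y$. Raising $y$ by a sufficiently small amount then gives $x'\triangleright y'\triangleright w\triangleright x'$. Since $K\ge3$, we can pad the list $(x',y',w)$. By Step 1 it has no winner, which is impossible.

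*Step 3: the function $u$.* By (R2) and (R3), there is a unique number $u(x)$ with $x\sim u(x)\mathbf 1$, and $|u(x)-u(x')|\le\lambda\|x-x'\|$. By (R4), $t\mathbf 1\triangleright t'\mathbf 1$ for $t>t'$. Transitivity shows that $x\trianglerighteq y$ if and only if $u(x)\ge u(y)$. Together with Step 1, this proves the first statement.

*Step 4: linearity.* Shift-invariance gives

$$x+y\ \sim\ u(x)\mathbf 1+y\ \sim\ \big(u(x)+u(y)\big)\mathbf 1.$$

So $u$ is additive and continuous, hence linear. Finally, $u(\mathbf 1)=1$ by (R1), and $u(e_j)\ge0$ by (R4). ■

A single regular rule therefore cannot be shift-invariant, be fast, and reach a non-convex part of a front. For instance, every regular shift-invariant rule that selects the second arm of Example 1 falls under Theorem 2(b).

### B. A Chebyshev scalarization with companions

With several rules, an arm that determines the reference point of one rule may be a winner of another. It can then be sampled without regret. We now count the rules needed for this.

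A rule is *of Chebyshev type* if

$$f_i(\mu)=\min_j\omega^j(\mu)\big(\mu_i^j-z^j(\mu)\big),$$

where the positive weights and the reference point may depend on $\mu$ in any way. Such a rule can be linear in disguise, for example if the same objective always attains the minimum. To exclude this, we say that it *balances the objectives* if, in some instance with at least $K/2$ strictly dominated arms, it has winners $x_1,\dots,x_D$ with

$$x_j^j<x_l^j\qquad\text{for all } l\ne j. \tag{2}$$

In words, each objective is the weak point of one of $D$ tied winners. We also need a condition saying that the ties of all the rules can be broken together:

**(T)** If a set $A$ of arms contains a winner of every rule of $F$, then subtracting $t\mathbf 1$, with $t>0$, from all the other arms makes those arms idle.

This holds for every set made of linear rules and augmented Chebyshev rules whose reference point is the minimum, the maximum or the average of the arms. Indeed, each $z^j$ falls by an amount in $[0,t]$. So no score in $A$ falls, while every other score does.

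*Theorem 4:* Let $K\ge2D$. Consider the regular, shift-invariant sets of rules that satisfy (T) and contain a rule of Chebyshev type that balances the objectives. The smallest size of a fast set of this kind is $D+1$.

*Proof of the lower bound:* Let $F$ be such a fast set, with Chebyshev rule $f^1$, and suppose $S\le D$. If $S=1$ we list the rule twice, so we may assume $2\le S\le D$.

Take the instance that gives (2), and let $X$ be the list of its arms that are not strictly dominated. Then $|X|\le K/2$, and by (P) the vectors $x_1,\dots,x_D$ win in $X$ under $f^1$. Choose $r>0$ with $x_l^j-x_j^j>2r$ for all $l\ne j$. For $v$ on the Euclidean sphere of radius $r$ in $\mathbb R^D$, form the instance

$$\mu(v)=(X+v,\ X-v,\ \text{padding}),$$

using the same padding for all $v$. In this instance put

$$G_p(v)=\min_{k\in X-v}\Delta_k^p-\min_{k\in X+v}\Delta_k^p.$$

Each $G_p$ is continuous by (R2) and odd by (R1). The padding is idle, so one of the two minima is zero. Thus $G_p(v)\ge0$ if and only if $X+v$ contains a winner of $f^p$. Likewise, $G_p(v)\le0$ if and only if $X-v$ contains one.

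*Claim: if $G_p(v)\ge0$ for all $p$, then $x_1+v,\dots,x_D+v$ all win under $f^1$ in $\mu(v)$.*

To see this, subtract $t\mathbf 1$ from every arm outside $X+v$. These arms become idle by (T). By (P) and shift-invariance, the vectors $x_j+v$ are then winners of $f^1$. Letting $t\to0$ proves the claim.

The Borsuk–Ulam theorem [10] states that a continuous odd map from a sphere centered at the origin of $\mathbb R^D$ to $\mathbb R^m$, with $m\le D-1$, has a zero. Hence there is a $v$ with

$$G_2(v)=\dots=G_S(v)=0.$$

Replacing $v$ by $-v$ if necessary, we also have $G_1(v)\ge0$, so the claim applies.

Define the corner $c$ by $c^j=z^j+\max_kf_k^1/\omega^j$, with everything evaluated at $\mu(v)$. An arm wins under $f^1$ exactly when it is at least $c$ in every coordinate, and no arm exceeds $c$ in every coordinate. For $l\ne j$, the choice of $r$ gives

$$x_j^l\pm v^l>x_l^l+v^l\ge c^l. \tag{3}$$

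The winner $x_j+v$ must therefore meet $c$ in coordinate $j$, that is, $c^j=x_j^j+v^j$. The arm $x_j-v$ cannot exceed $c$ everywhere, so (3) forces $x_j^j-v^j\le c^j$. We conclude that, for every $j$,

$$v^j\ge0,\qquad\text{and}\qquad x_j-v\text{ wins under }f^1\iff v^j=0. \tag{4}$$

If all $v^j$ were positive, every arm of $X-v$ would be strictly dominated. This contradicts $G_2(v)=0$ and (R4). So some $v^j$ is zero, and (4) gives $G_1(v)=0$.

The claim now applies to $-v$ as well. Since $\mu(-v)$ is a permutation of $\mu(v)$, every $x_j-v$ wins under $f^1$ in $\mu(v)$. By (4), $v=0$, which is not on the sphere. Hence $S\ge D+1$.

*Proof of the upper bound:* Take the $D$ rules $f_i(\mu)=\mu_i^j$, and one Chebyshev rule with constant positive weights and reference point $z^j=\max_k\mu_k^j$. This is the classical ideal point [11]. Shift-invariance, (R1), (R2) and (R4) are immediate, and so is (R3) for the first $D$ rules.

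For (R3) in the Chebyshev rule, write

$$f_i(\mu)=\min\Big\{0,\ \min_j\omega^j\big(\mu_i^j-\max_{k\ne i}\mu_k^j\big)\Big\}.$$

Raising arm $i$ along $\mathbf 1$ never raises another score. While $f_i<0$, it raises $f_i$ at rate at least $\min_j\omega^j$. Once $f_i=0$, we have $z=\mu_i$, and all the other scores fall at least at that rate.

Any set of arms that contains a winner of every rule contains a best arm for each objective, and so determines $z$. Lowering the other arms leaves $z$ unchanged and lowers their scores, which gives (T). Moving an arm that is idle before and after also leaves $z$ unchanged, and with it the scores of all the other arms. So the set ignores idle arms, and it is fast by Theorem 2.

Finally, pad the list $x_j=-e_j/\omega^j$, $1\le j\le D$, with $K-D\ge K/2$ arms. Then $z=0$, and all the $x_j$ win with score $-1$. Thus the rule balances the objectives. ■

### C. Discussion

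Further Chebyshev rules with the ideal point can be added to the last construction, and the set stays fast. Every Pareto optimal arm $x$ can be selected in this way. Either $x$ is best in some objective, or it wins for weights proportional to $1/(z^j-x^j)$.

This suggests three changes to the scalarized algorithm of [5]: use the ideal point, keep the $D$ single objectives in the set, and pool the samples. It also shows that scalarizations must be discarded with care, as is done for other reasons in [5, Algorithm 4]. Removing the $D$ linear rules from our set raises its minimax regret from $\tilde O(\sqrt n)$ to $\Theta(n^{2/3})$.

Condition (R3) cannot be dropped from Theorem 3. Scoring each arm by the negative of its Pareto gap gives a shift-invariant rule that satisfies the other three conditions, and Pareto UCB1 learns it with regret $\tilde O(\sqrt n)$. It escapes the theorem because it never chooses between Pareto optimal arms. We do not know whether (T) can be dropped from Theorem 4.

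## VI. Conclusion

We determined the regret caused by a reference point that has to be learned. For the point proposed in [5], it is of order $K^{1/3}n^{2/3}$. For regular rules in general, regret below the order $n^{2/3}$ is possible exactly when idle arms have no influence on the winners, and a pooled UCB1 then achieves $\tilde O(\sqrt n)$. Under shift-invariance, this leaves only linear selection for a single rule. Under the tie-breaking condition, a Chebyshev rule that balances $D$ objectives needs $D$ companions, and the $D$ single objectives suffice.

## Appendix

### A. Two bandits that are hard to tell apart

The lower bounds use the standard change of measure [9, Chapter 15].

*Lemma 1:* Let two bandits with means $\nu$ and $\nu'$ differ only in arm $k$. Suppose that the Kullback–Leibler divergence of its first reward distribution from its second is at most $d$. Suppose also that $m_i^p(\nu)\ge g$ and $m_i^p(\nu')\le-g$, for some $i$, $p$ and $g>0$. If a policy pulls $k$ at most $1/(2d)$ times in expectation on the first bandit, then its regret is at least $ng/(4S)$ on one of the two.

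*Proof:* By the chain rule, the divergence between the two laws $\mathbb P,\mathbb P'$ of the history is at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Since $p_t$ is independent of the past,

$$\mathbb P(I_t\ne i\mid p_t=p)+\mathbb P'(I_t=i\mid p_t=p)\ge\tfrac12.$$

Each of these events costs at least $g$ in its own bandit. So the two regrets sum to at least $ng/(2S)$. ■

### B. Proof of Theorem 2

All margins vanish at $\mu=0$ by (R1). So all gaps are at most $Lb$ by (R2).

**Part (a).** We use the confidence intervals of UCB1 [7]. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ we have $\|\bar{\mathbf x}_k-\mu_k\|\le r_k$ for all arms and all rounds. The complementary event and the first $K$ rounds cost at most $(K+1)Lb$.

Consider a later round on the good event. Given the other offsets, (R3) allows at most one value of $\beta_i$ with $m_i^p(U)=0$. So, almost surely, each rule $f^q$ has a unique winner $i_q$ in $U$, and every arm outside $W=\{i_1,\dots,i_S\}$ is idle.

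Replace $U_k$ by $\mu_k$ for the arms $k\notin W$, one at a time. We have

$$\mu_k=U_k-\beta_k\mathbf 1+(\mu_k-\bar{\mathbf x}_k).$$

So the replacement adds at most $-\kappa\beta_k+Lr_k\le0$ to each margin of $k$. The arm stays idle, and no winner changes.

The final instance $V$ thus has the same winners as $U$, and it satisfies

$$\|V-\mu\|\le(2\lambda+1)\max_qr_{i_q}\le3\lambda\max_qr_{i_q}.$$

By (R2),

$$\Delta^{p_t}_{I_t}(\mu)\le3\lambda L\max_qr_{i_q}. \tag{5}$$

Given the past and $U$, the pulled arm is $i_q$ for a uniform $q$. Hence $\mathbb E\sum_qr_{i_q}=S\,\mathbb E\,r_{I_t}$. On every sample path, $\sum_tr_{I_t}\le2b\sqrt{2Kn\ell}$. This gives the first bound.

For the second, put $\theta=\Delta_{\min}/(3\lambda L)$. The left side of (5) is zero unless $\max_qr_{i_q}\ge\theta$. So (5) remains true when each radius $r$ is replaced by $r\,\mathbb I\{r\ge\theta\}$. A radius is at least $\theta$ only while $n_k\le2b^2\ell/\theta^2$. Therefore the truncated radii sum to at most $4b^2\ell/\theta$ over the pulls of one arm. Multiplying by $3\lambda LSK$ gives the second bound.

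**Part (b), upper bound.** Pull each arm $N=\lceil n^{2/3}\rceil$ times, and afterwards play winners of the resulting empirical instance $\bar{\mathbf x}$. By (R2), each later round costs at most $L\,\mathbb E\|\bar{\mathbf x}-\mu\|=O(N^{-1/2})$. The total is $O(n^{2/3})$.

**Part (b), lower bound.** Fix all the arms but $k$ so that two idle positions $y,y'$ of arm $k$ give different winners. For $t=\lambda\|y-y'\|$, conditions (R2) and (R3) show that $k$ is idle along the polygonal path

$$y\to y-t\mathbf 1\to y'-t\mathbf 1\to y'.$$

The winners differ at the two ends of one of these segments. Parametrize that segment by $s\in[0,1]$, with instances $\mu(s)$ and $\mu_k(s)=\mu_k(0)+sw$. We can orient it so that some arm $i\ne k$ wins under some $f^p$ at $s=0$ but not at $s=1$. By compactness, all the gaps of arm $k$ along the segment are at least some $2\gamma>0$.

Let $\tau(s)$ be the unique $t$ with $m_i^p(\mu(s)\oplus_it)=0$. By (R2) and (R3), $\tau$ is Lipschitz and $\tau(0)\le0<\tau(1)$. On a short interval after its last zero, $0<\tau<\gamma/L$. A Lipschitz function is the integral of its derivative, so this interval has an interior point $s$ with $\tau'(s)>0$.

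For small $h>0$, put

$$t=\frac{\tau(s)+\tau(s+h)}2,\qquad\nu=\mu(s)\oplus_it,\qquad\nu'=\mu(s+h)\oplus_it.$$

By (R3), $m_i^p(\nu)\ge g$ and $m_i^p(\nu')\le-g$ for $g=\kappa\tau'(s)h/3$. Since $0<t<\gamma/L$, arm $k$ has gap at least $\gamma$ in $\nu$ under every rule.

Let every arm other than $k$ be deterministic. Let arm $k$ return $\nu_k+w$ or $\nu_k-w$. The first value has probability $1/2$ in one bandit and $(1+h)/2$ in the other. The means are then $\nu$ and $\nu'$, and all rewards lie in a cube that does not depend on $h$. The divergence is $-\frac12\ln(1-h^2)\le h^2$.

A policy that pulls $k$ more than $1/(2h^2)$ times in expectation on the first bandit has regret at least $\gamma/(2h^2)$. For any other policy, Lemma 1 gives regret at least $ng/(4S)$. With $h=n^{-1/3}$, both quantities are of order $n^{2/3}$. ■

### C. Proof of Theorem 1

**Lower bound.** Let $\omega$ be the weight vector in the statement, and choose $c$ with $\max_j\omega^j\epsilon^j<c<\min_j\omega^j$. Then $q^j=c/\omega^j-\epsilon^j$ lies in $(0,1)$. Fix $a>0$ with $2a+\max_jq^j<1$, and let $0<h\le h_0=\frac a2\min_j\omega^j$. Consider independent Bernoulli objectives with means

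$$\mu_1=q+2a\mathbf 1-ae_1,\qquad\mu_2=q+2a\mathbf 1-\Big(a-\frac{\omega^1h}{2\omega^2}\Big)e_2,\qquad\mu_3=\dots=\mu_K=a\mathbf 1.$$

Here $z^j=a-\epsilon^j$. Under $\omega$, arm 1 scores $c$, arm 2 scores $c+\omega^1h/2$, and the other arms score less than $c$. Arm 1 exceeds each arm $k\ge3$ by at least $\min_jq^j$ in every objective. So, under every rule, these arms have gap at least some $\gamma>0$ that does not depend on $K$ or $h$.

Now lower the first mean of one arm $k\ge3$ to $a-h$. This lowers $z^1$ by $h$. The score of arm 1 becomes $c+\omega^1h$, and the score of arm 2 does not change. The divergence is at most

$$\frac{h^2}{(a-h)(1-a+h)}\le\frac{4h^2}a.$$

So Lemma 1 applies with $i=2$, $g=\omega^1h/2$ and $d=4h^2/a$.

Either every arm $k\ge3$ is pulled more than $a/(8h^2)$ times in expectation on the first bandit, or the lemma can be used for one of them. The minimax regret is therefore at least

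$$\min\Big\{\frac{\gamma a(K-2)}{8h^2},\ \frac{n\omega^1h}{8S}\Big\}.$$

Taking $h=h_0(K/n)^{1/3}$ gives $\Omega(K^{1/3}n^{2/3})$.

**Upper bound.** The MOSS policy has expected regret at most $49\sqrt{KN}$ over $N\ge K$ rounds, for scalar rewards in $[0,1]$ [2]. Let $N=\lceil K^{1/3}n^{2/3}\rceil$. All gaps are at most 1, so we may assume $DN<n$.

For each $j$, run MOSS for $N$ rounds on one minus the $j$-th reward. Let $\hat z^j$ be the average of the $j$-th rewards observed in this run, minus $\epsilon^j$. The regret bound of MOSS and the variance of the martingale noise give

$$\mathbb E|\hat z^j-z^j|\le49\sqrt{K/N}+\frac1{2\sqrt N}\le50\sqrt{K/N}.$$

Then freeze the reference points at these estimates, and run Algorithm 1 afresh. The frozen rules ignore idle arms. They are regular, with $L=2$ and with $\kappa$ equal to the smallest weight. A true gap exceeds the frozen gap by at most $2\|\hat z-z\|$. By Theorem 2(a), the total regret is at most

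$$DN+100\,Dn\sqrt{K/N}+O\big(K+\sqrt{Kn\ell}\big).$$

For $n\ge K\ln^3n$, this is $O(K^{1/3}n^{2/3})$. ■
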